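\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{setting}[theorem]{Setting}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\hs}[1]{\|#1\|_{L_2}}
\newcommand{\uin}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Br}{\mathcal{B}_{00,r}}
\newcommand{\N}{\mathbb{N}}

\begin{document}
\title{Generalised Rank-Constrained Approximations of Small Norm on Separable Hilbert Spaces}
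\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For bounded operators $B,C$ and a Hilbert--Schmidt operator $M$ between separable Hilbert spaces, we ask which solution of
\[
\min\{\hs{M-BXC}:\ \dim\ran X\le r\}
\]
has the smallest norm. Friedland and Torokhti (2007) asserted that their closed-form solution does. Carere and Lie (2024) refuted this, solved the problem in infinite dimensions, and substituted a minimality property that involves no norm. We strengthen their theorem by restoring the norm, and we correct its uniqueness criterion. One explicit solution has Hilbert--Schmidt norm at most $\kappa$ times the minimum, where $\kappa$ is finite and at most the smaller of the condition numbers of $B$ and $C$. In reduced rank regression this solution is exactly minimal. A second solution minimises the part in which solutions differ up to a factor $14\sqrt\kappa$, in all unitarily invariant norms at once. For approximate solutions with any prescribed error we obtain a factor linear in the condition number, and we prove that this exponent is optimal for polynomial-time methods unless $\mathrm P=\mathrm{NP}$. For exact solutions no exponent below $1/2$ is possible. Finally, rank $O(r^2)$ suffices to match both error and norm up to absolute constants, whatever $B$ and $C$ are.
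\end{abstract}

\section{Introduction}
Given $r\in\N$, bounded operators $B,C$ and a Hilbert--Schmidt operator $M$, the generalised rank-constrained approximation problem reads
\begin{equation}\label{eq:informal}
\min\{\hs{M-BXC}:\ \dim\ran X\le r\}.
\end{equation}
Sondermann \cite{So} and Friedland and Torokhti \cite{FT} solved it for matrices, by a formula built from a truncated singular value decomposition (SVD) and two Moore--Penrose inverses. In \cite{FT} this solution is also said to have minimal Frobenius norm.

Carere and Lie \cite{CL} observed that this can fail when the truncation is not unique. Their main result \cite[Theorem 3.2]{CL} carries the formula over to separable Hilbert spaces and proves a weaker, algebraic minimality property. It does not say which truncation gives a small solution. Nor does it say how small an approximate solution can be, which matters when there is no bounded exact solution. These two questions are our subject.

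\subsection{Contributions of this work}
\begin{itemize}
\item Theorem \ref{thm:main} parametrises the solutions of \cite{CL} by a Grassmannian. This gives dimension criteria for existence, boundedness and uniqueness. The last of these corrects the criterion in \cite{CL}.
\item The same theorem selects, by one eigenvalue problem, a solution whose Hilbert--Schmidt norm is within a factor $\kappa$ of the minimum. Here $\kappa$ is finite even if $B$ and $C$ are compact, and $\kappa=1$ if one of them is a multiple of a partial isometry.
\item It also selects a solution whose free part is within a factor $14\sqrt\kappa$ of minimal, simultaneously in every unitarily invariant norm.
\item Theorem \ref{thm:tol} treats every error level above the optimal one, when $B$ or $C$ has closed range. Its factor is linear in the condition number. Theorem \ref{thm:hard} shows that every smaller exponent is NP-hard to achieve, and that for exact solutions every exponent below $1/2$ is.
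\item Theorem \ref{thm:free} needs no assumption on $B$ and $C$. It matches the best rank-$r$ value of the Tikhonov functional up to a factor $1+\varepsilon$, with rank $O(r^2\varepsilon^{-3/2})$.
\end{itemize}
For exact solutions in general, we do not determine the best exponent between $1/2$ and $1$.

\subsection{Related literature}
Li and Lim \cite{LL} minimise the Frobenius norm of $M-BXC$ under a rank constraint and, separately, under a norm constraint. They restate the minimal norm claim. Recent accounts of the closed form are \cite{NP,RV}, and \cite{WLL} studies other norms for the residual. Regularised versions are solved under structural assumptions on the data in \cite{YS,DLZ}. To our knowledge, none of these works bounds the ratio between the norm of a solution of \eqref{eq:informal} and the smallest possible norm for general $M,B,C$.

The formula in Theorem \ref{thm:tol} is that of reduced rank ridge regression \cite{MZ,CCO}, and its parameter is chosen by the discrepancy principle \cite{EHN}. What we add is that every error level is attained despite the rank constraint, and that the resulting exponent is optimal. Theorem \ref{thm:free} borrows from \cite{FSS} the idea of keeping $O(r/\varepsilon)$ singular vectors.

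For matrices, two-sided Tikhonov regularisation is a weighted low-rank approximation problem. Such problems are NP-hard for general weights \cite{GG}. For weights of low rank they have approximation schemes whose running time is exponential in a power of $r$ \cite{RSW}. Quadratic optimisation over Grassmannians is NP-hard in general \cite{LLY}, but our objectives have a special form and need their own reductions. One of them passes through low-rank approximation with prescribed zeros, whose algebraic side is studied in \cite{KST}.

\subsection{Notation}
Hilbert spaces are separable and either real or complex. We write $\norm\cdot$ for the operator norm, $\hs\cdot$ for the Hilbert--Schmidt norm and $\sigma_1(T)\ge\sigma_2(T)\ge\dots$ for singular values. A unitarily invariant norm $\uin\cdot$ is a symmetric gauge function of the singular values. Further, $(T)_r$ is a rank-$r$ truncated SVD, $P_W$ is the orthogonal projector onto $W$, $y\otimes z=\langle\cdot,z\rangle y$, and $\Br$ is the set of bounded operators of rank at most $r$.

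The Moore--Penrose inverse $T^\dagger$ has domain $\ran T\oplus\ran T^\perp$. It satisfies $T^\dagger T=P_{\ker T^\perp}$, and $TT^\dagger=P_{\overline{\ran T}}$ on that domain. The condition number $\kappa(T)=\norm T\norm{T^\dagger}$ is infinite if $\ran T$ is not closed.

Besides the Courant--Fischer principle, we use the following facts on finite-rank operators \cite{Bh}.
\begin{enumerate}[label=(F\arabic*)]
\item $\sigma_j(T)=\min\{\norm{T-S}:\ \rank S<j\}$.
\item Each Ky Fan sum $\sum_{j\le m}\sigma_j(\cdot)$ is a norm. If every Ky Fan sum of $S$ is at most that of $T$, then $\uin S\le\uin T$ for every unitarily invariant norm.
\item $2\norm{ST^*}\le\norm{S^*S+T^*T}$, see \cite{BK}.
\end{enumerate}

\subsection{Outline}
Section \ref{sec:recall} recalls the theorem of \cite{CL} and gives two examples. Section \ref{sec:main} contains the strengthened theorem, and Section \ref{sec:approx} treats approximate solutions. Lower bounds follow in Section \ref{sec:hard} and an application in Section \ref{sec:appl}.

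\section{The algebraic minimality property}\label{sec:recall}
Let $M:\cH_1\to\cH_4$ be Hilbert--Schmidt, let $B:\cH_3\to\cH_4$ and $C:\cH_1\to\cH_2$ be bounded, and put
\[
A=P_{\overline{\ran B}}\,M\,P_{\ker C^\perp}.
\]
As in \cite{CL}, let $\mathcal X_r$ consist of the possibly unbounded operators $X$ from $\cH_2$ to $\cH_3$ such that $\dom X\supset\dom C^\dagger$, $\dim\ran X\le r$ and $BXC$ is Hilbert--Schmidt. We identify a bounded $X$ with its continuous extension. The precise form of \eqref{eq:informal} is
\begin{equation}\label{eq:problem}
\min\{\hs{M-BXC}:\ X\in\mathcal X_r\}.
\end{equation}

According to \cite[Theorem 3.2]{CL}, a solution exists exactly when some $(A)_r$ has its range in $\ran B$. Each such truncation gives the solution $B^\dagger(A)_rC^\dagger$, which satisfies
\begin{equation}\label{eq:minimality}
X=P_{\ker B^\perp}XP_{\overline{\ran C}}.
\end{equation}
A solution with this property is stated to be unique on $\dom C^\dagger$ exactly when $\rank A\le r$ or $\sigma_r(A)>\sigma_{r+1}(A)$. The following examples show what remains to be done.

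\begin{example}[The norm is not controlled]\label{ex:norm}
We vary \cite[Example 2.1]{CL}. Let $M=B=I_2$, $C=\diag(1,1/\tau)$ with $\tau>1$, and $r=1$. Both $\diag(1,0)$ and $\diag(0,\tau)$ are solutions satisfying \eqref{eq:minimality}. Their norms differ by the arbitrary factor $\tau$, although $\kappa(B)=1$.
\end{example}

\begin{example}[The uniqueness condition is not necessary]
On $\ell^2$ let $Be_n=e_n/n$, $C=I$ and $r=1$. Let $M$ be the orthogonal projector onto the span of $e_1$ and $f=\sum_{n\ge2}e_n/n$. Then $A=M$ and $\sigma_1(A)=\sigma_2(A)=1$. Since $f\notin\ran B$, only the truncation $e_1\otimes e_1$ has its range in $\ran B$. Hence the solution is unique.
\end{example}

\section{Optimal approximations of small norm}\label{sec:main}
\subsection{Problem formulation and solution}
If $A=0$, then $X=0$ is a solution. If $0<\rank A<r$, then the solutions satisfying \eqref{eq:minimality} do not change when $r$ is replaced by $\rank A$. We may therefore suppose that $\sigma_r(A)>0$.

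\begin{setting}\label{set}
Let $M,B,C,A$ be as in Section \ref{sec:recall}, with $\sigma=\sigma_r(A)>0$. Let $s$ be the number of singular values of $A$ that exceed $\sigma$. Put $k=r-s$ and $A_0=(A)_s$, and define the finite-dimensional spaces
\[
\cT=\ker(AA^*-\sigma^2I),\qquad \cT_1=\cT\cap\ran B,\qquad \cT_2=\{w\in\cT_1:\ A^*w\in\ran C^*\}.
\]
For $W\subset\cT$ write $Y_W=A_0+P_WA$, $X_W=B^\dagger Y_WC^\dagger$ and $X_0=B^\dagger A_0C^\dagger$. If $\cT_2\neq\{0\}$, define the injective maps $E$ and $F$ and the number $\kappa$ by
\[
E=B^\dagger|_{\cT_2},\qquad F=(C^*)^\dagger A^*|_{\cT_2},\qquad \kappa=\min\{\kappa(E),\kappa(F)\}.
\]
\end{setting}

\begin{theorem}\label{thm:main}
In Setting \ref{set} the following hold.
\begin{enumerate}[label=(\roman*)]
\item Problem \eqref{eq:problem} has a solution if and only if $\ran A_0\subset\ran B$ and $\dim\cT_1\ge k$. In that case $W\mapsto X_W$ is a bijection from the $k$-dimensional subspaces of $\cT_1$ onto the solutions satisfying \eqref{eq:minimality}, regarded as operators on $\dom C^\dagger$. Such a solution is unique if and only if $\dim\cT_1=k$.
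\item A bounded solution exists if and only if, in addition, $\ran A_0^*\subset\ran C^*$ and $\dim\cT_2\ge k$. In that case $X_0$ is bounded,
\begin{equation}\label{eq:param}
X_W=X_0+EP_WF^*\qquad\text{for }W\subset\cT_2,
\end{equation}
and each unitarily invariant norm attains its minimum over the bounded solutions at some $X_W$.
\end{enumerate}
Suppose now that a bounded solution exists. Then there are explicit $k$-dimensional subspaces $W_1,W_2\subset\cT_2$ such that, for every bounded solution $X$,
\begin{enumerate}[label=(\roman*),start=3]
\item $\hs{X_{W_1}}\le\kappa\,\hs X$,
\item $\uin{X_{W_2}-X_0}\le14\sqrt\kappa\;\uin{X-X_0}$ for every unitarily invariant norm.
\end{enumerate}
If $\kappa=\kappa(E)$, then $W_1$ is spanned by eigenvectors for the $k$ smallest eigenvalues of
\begin{equation}\label{eq:Lambda}
\Lambda=F^*F+E^\dagger X_0F+(E^\dagger X_0F)^*,
\end{equation}
and $W_2$ is constructed in Lemma \ref{lem:scales}. Otherwise one replaces $(E,F,X_0)$ by $(F,E,X_0^*)$.
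\end{theorem}

\begin{remark}[Size of $\kappa$]
Since $\cT_2$ is finite-dimensional, $\kappa<\infty$. Since $A^*/\sigma$ is isometric on $\cT$, we also have $\kappa\le\min\{\kappa(B),\kappa(C)\}$. So if $B$ or $C$ is a multiple of a partial isometry, as in Example \ref{ex:norm}, then $X_{W_1}$ has exactly the minimal norm property claimed in \cite{FT}.
\end{remark}

\begin{remark}[The common part]
If $\sigma_1(A)=\sigma_r(A)$, as in the counterexample of \cite{CL}, then $X_0=0$ and (iv) compares the solutions themselves. In general $X_0$ is the minimal norm solution for rank $s$, and (iv) gives
\[
\uin{X_{W_2}}\le(1+28\sqrt\kappa)\max\{\uin X,\uin{X_0}\}.
\]
\end{remark}

The proof uses two lemmas. The first is close to \cite[Lemmas 3.6 and 3.7]{CL}.

\begin{lemma}\label{lem:solutions}
The best approximations of $A$ from $\Br$ in Hilbert--Schmidt norm are exactly the $Y_W$ with $W\subset\cT$ and $\dim W=k$. An operator $X\in\mathcal X_r$ solves \eqref{eq:problem} if and only if $BXC$ is one of them.
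\end{lemma}

\begin{proof}
Let $Y\in\Br$, let $\Pi=P_{\ran Y}$, and let $(f_i)$ be left singular vectors of $A$. Then
\[
\hs{A-Y}^2=\hs A^2-\sum_i\sigma_i(A)^2\norm{\Pi f_i}^2+\hs{\Pi A-Y}^2.
\]
The numbers $\norm{\Pi f_i}^2$ lie in $[0,1]$ and sum to at most $r$. The middle sum is therefore largest exactly when they equal $1$ for $i\le s$ and sum to $k$ over those $i$ with $f_i\in\cT$. This means $\ran\Pi=\ran A_0\oplus W$ with $W$ as stated. The last term then vanishes exactly when $Y=Y_W$.

For $X\in\mathcal X_r$ the operators $M-A$ and $A-BXC$ are orthogonal, so
\[
\hs{M-BXC}^2=\hs{M-A}^2+\hs{A-BXC}^2.
\]
The left and right singular vectors of $A$ lie in $\overline{\ran B}$ and $\overline{\ran C^*}$. Hence $Y_W$ is a limit of operators $\sum_{i\le r}Bu_i\otimes C^*v_i$, each of which is $BXC$ for some $X\in\Br$. So the infimum of $\hs{A-BXC}$ equals $\hs{A-Y_W}$, both over $\mathcal X_r$ and over $\Br$. The second claim follows.
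\end{proof}

The second lemma builds a subspace scale by scale. At each scale of $F$ we take the vectors that are best for a weighted mean of $E^*E$ and $F^*F$. Those that are too expensive are rejected, and later replaced by vectors on which $F$ is small.

\begin{lemma}\label{lem:scales}
Let $E,F$ be injective operators on a finite-dimensional Hilbert space $\cK$, and let $1\le k\le\dim\cK$. There is a $k$-dimensional subspace $\widehat W$ such that
\[
\uin{EP_{\widehat W}F^*}\le\tfrac{40}3\sqrt{\kappa(E)}\;\uin{EP_WF^*}
\]
for every $k$-dimensional $W\subset\cK$ and every unitarily invariant norm.
\end{lemma}

\begin{proof}
Write $\kappa=\kappa(E)$ and scale $E$ so that $\norm{E^\dagger}=1$ and $\norm E=\kappa$. Put $\theta_\ell=2\norm F4^{-\ell}$. Let $\cK_\ell$ be the span of the eigenvectors of $F^*F$ with eigenvalue at least $\theta_\ell^2$. Then $\{0\}=\cK_0\subset\dots\subset\cK_L=\cK$ for some $L$. Define
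\[
n_\ell=\max\{0,k-\dim\cK_\ell^\perp\},\qquad m_\ell=n_\ell-n_{\ell-1},\qquad N_\ell=\tfrac12\big(\theta_\ell E^*E+\theta_\ell^{-1}F^*F\big).
\]
Thus $n_0=0$, $n_L=k$ and $n_\ell\le\dim\cK_\ell$.

\emph{Step 1: construction.} For $\ell=1,\dots,L$ we choose $U_\ell\subset\cK_\ell$ of dimension at most $m_\ell$. The space $\cK_\ell'=\cK_\ell\cap(U_1+\dots+U_{\ell-1})^\perp$ has codimension at most $n_{\ell-1}$ in $\cK_\ell$, so its dimension is at least $m_\ell$. Let $\nu_{\ell,1}\ge\dots\ge\nu_{\ell,m_\ell}$ be the $m_\ell$ smallest eigenvalues of the compression of $N_\ell$ to $\cK_\ell'$, with orthonormal eigenvectors $e_{\ell,j}$. Let $a_\ell$ be the number of these eigenvalues that exceed $4\kappa\theta_\ell$, and put
\[
U_\ell=\operatorname{span}\{e_{\ell,j}:\ j>a_\ell\}.
\]

Next, for $\ell=L,\dots,1$, choose $V_\ell\subset\cK_{\ell-1}^\perp$ of dimension $a_\ell$, orthogonal to $U_\ell$ and to all $U_i,V_i$ with $i>\ell$. This is possible because these spaces have total dimension $k-n_{\ell-1}-a_\ell$, while $\dim\cK_{\ell-1}^\perp\ge k-n_{\ell-1}$. For $i<\ell$ we have $U_i\subset\cK_{\ell-1}$, so $U_i\perp V_\ell$ as well. Hence $\widehat W=\bigoplus_\ell(U_\ell\oplus V_\ell)$ is an orthogonal sum of dimension $k$, and
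\[
EP_{\widehat W}F^*=\sum_\ell T_\ell,\qquad T_\ell=E(P_{U_\ell}+P_{V_\ell})F^*,\qquad\rank T_\ell\le m_\ell.
\]

\emph{Step 2: the cost of one scale.} We claim that
\begin{equation}\label{eq:cost}
\sigma_j(T_\ell)\le2\min\{\nu_{\ell,j},4\kappa\theta_\ell\},\qquad 1\le j\le m_\ell.
\end{equation}
For $j>a_\ell$ let $P$ project onto the span of $e_{\ell,j},\dots,e_{\ell,m_\ell}$. Applying (F3) to $\theta_\ell^{1/2}EP$ and $\theta_\ell^{-1/2}FP$ gives
\[
\norm{EPF^*}\le\norm{PN_\ell P}=\nu_{\ell,j}\le4\kappa\theta_\ell.
\]
Since $T_\ell-EPF^*$ has rank less than $j$, \eqref{eq:cost} follows from (F1). In particular $\norm{EP_{U_\ell}F^*}\le4\kappa\theta_\ell$. Also $\norm{EP_{V_\ell}F^*}\le\kappa\theta_{\ell-1}=4\kappa\theta_\ell$. Thus $\norm{T_\ell}\le8\kappa\theta_\ell$, which gives \eqref{eq:cost} for $j\le a_\ell$.

\emph{Step 3: comparison.} Fix $W$, and put $T=EP_WF^*$ and $x_i=\sigma_i(T)$. We claim that
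\begin{equation}\label{eq:compare}
\nu_{\ell,j}\le x_{\lceil j/2\rceil}^2/\theta_\ell,\qquad 1\le j\le m_\ell.
\end{equation}
Since $\dim(W\cap\cK_\ell)\ge n_\ell$, the space $W'=W\cap\cK_\ell'$ has dimension at least $m_\ell$. We have
\[
P_{W'}F^*=P_{W'}E^\dagger T,\qquad EP_{W'}=T\,F(F^*F)^{-1}P_{W'}.
\]
Moreover $\norm{F(F^*F)^{-1}P_{W'}}\le1/\theta_\ell$, because $W'\subset\cK_\ell$. Hence $\sigma_i(FP_{W'})\le x_i$ and $\sigma_i(EP_{W'})\le x_i/\theta_\ell$.

Take $i=\lceil j/2\rceil$. On a subspace of $W'$ of codimension at most $2(i-1)\le j-1$, we have both $\norm{Fw}\le x_i\norm w$ and $\norm{Ew}\le x_i\norm w/\theta_\ell$. There $\langle N_\ell w,w\rangle\le x_i^2\norm w^2/\theta_\ell$. This subspace has dimension at least $m_\ell-j+1$, and $\nu_{\ell,j}$ is the $(m_\ell-j+1)$-th smallest eigenvalue of the compression. The Courant--Fischer principle gives \eqref{eq:compare}.

\emph{Step 4: summation.} For $x>0$ the numbers $\rho_\ell=x/(2\sqrt\kappa\,\theta_\ell)$, $\ell\in\mathbb Z$, form a geometric sequence of ratio $4$. If $\rho$ is its member in $(1/4,1]$, then
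\[
\sum_{\ell\in\mathbb Z}\min\Big\{\frac{x^2}{\theta_\ell},4\kappa\theta_\ell\Big\}
=2\sqrt\kappa\,x\sum_{\ell\in\mathbb Z}\min\{\rho_\ell,\rho_\ell^{-1}\}
=\frac83\Big(\rho+\frac1{4\rho}\Big)\sqrt\kappa\,x\le\frac{10}3\sqrt\kappa\,x.
\]
Together with (F2), \eqref{eq:cost} and \eqref{eq:compare}, this gives for every $m$
\[
\sum_{j\le m}\sigma_j(EP_{\widehat W}F^*)\le\sum_{j\le m}\sum_\ell\sigma_j(T_\ell)\le\frac{20}3\sqrt\kappa\sum_{j\le m}x_{\lceil j/2\rceil}\le\frac{40}3\sqrt\kappa\sum_{j\le m}x_j.
\]
A second use of (F2) completes the proof.
\end{proof}

\subsection{Proof of the theorem}
\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) By Lemma \ref{lem:solutions}, every solution $X$ satisfies $BXC=Y_W$ for some $k$-dimensional $W\subset\cT$. This forces $\ran Y_W=\ran A_0\oplus W\subset\ran B$, and
\begin{equation}\label{eq:compress}
P_{\ker B^\perp}XP_{\overline{\ran C}}=B^\dagger BXCC^\dagger=X_W\qquad\text{on }\dom C^\dagger.
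\end{equation}
Conversely, let $\ran Y_W\subset\ran B$. Then $X_W$ is defined on $\dom C^\dagger$ and satisfies \eqref{eq:minimality}. Since $Y_W$ vanishes on $\ker C$, we have $BX_WC=Y_W$, so $X_W$ is a solution. The map $W\mapsto X_W$ is injective because $W=\cT\cap\ran Y_W$. It is surjective by \eqref{eq:compress}.

(ii) If the solution $X$ is bounded, then $Y_W^*=C^*X^*B^*$. Thus $\ran A_0^*\oplus A^*W\subset\ran C^*$. This gives $W\subset\cT_2$ and shows that the conditions are necessary. For the converse, let $y\in\ran B$, $z\in\ran C^*$ and $h\in\dom C^\dagger$. Then
\[
\langle C^\dagger h,z\rangle=\langle CC^\dagger h,(C^*)^\dagger z\rangle=\langle h,(C^*)^\dagger z\rangle,
\]
so $B^\dagger(y\otimes z)C^\dagger=B^\dagger y\otimes(C^*)^\dagger z$. Apply this to an SVD of $A_0$ and to $P_WA=\sum_iw_i\otimes A^*w_i$, where $(w_i)$ is an orthonormal basis of $W\subset\cT_2$. It follows that $X_0$ is bounded and that \eqref{eq:param} holds.

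The compression in \eqref{eq:compress} fixes $X_0$ and increases no singular value. So for each bounded solution $X$ there is a $k$-dimensional $W\subset\cT_2$ with
\begin{equation}\label{eq:reduce}
\uin{X_W}\le\uin X,\qquad\uin{X_W-X_0}\le\uin{X-X_0}.
\end{equation}
The minimum is attained because the Grassmannian of $\cT_2$ is compact.

(iii) Since $X_W^*=X_0^*+FP_WE^*$, we may assume that $\kappa=\kappa(E)$. Put $R_W=E^\dagger X_0+P_WF^*$. Then
\[
\hs{X_W}^2=\hs{(I-EE^\dagger)X_0}^2+\hs{ER_W}^2,\qquad
\hs{R_W}^2=\hs{E^\dagger X_0}^2+\tr(P_W\Lambda).
\]
The subspace $W_1$ minimises $\tr(P_W\Lambda)$. Hence
\[
\hs{ER_{W_1}}\le\norm E\hs{R_{W_1}}\le\norm E\hs{R_W}\le\kappa\hs{ER_W}.
\]
So $\hs{X_{W_1}}\le\kappa\hs{X_W}$ for every $W$, and \eqref{eq:reduce} gives the claim.

(iv) Again assume that $\kappa=\kappa(E)$. Take $W_2=\widehat W$ from Lemma \ref{lem:scales} with $\cK=\cT_2$, and use \eqref{eq:param} and \eqref{eq:reduce}.
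\end{proof}

\section{Approximate solutions of small norm}\label{sec:approx}
We now drop all assumptions on the existence of solutions. Let $\eta_*$ be the infimum in \eqref{eq:problem}, and for $\eta\ge\eta_*$ put
\[
\mu_r(\eta)=\inf\{\hs X:\ X\in\Br,\ \hs{M-BXC}\le\eta\}.
\]
For $\eta>\eta_*$ this set is nonempty, by the density argument in Lemma \ref{lem:solutions}. Weak limits of Hilbert--Schmidt operators preserve the bound $\rank X\le r$, since the minors $\det(\langle Xh_i,g_j\rangle)_{i,j\le r+1}$ converge. As norms are weakly lower semicontinuous, $\mu_r(\eta)$ is attained whenever it is finite. Bounded approximate solutions are constructed in \cite[Sections 3.2 and 5.2]{CL}, but their norms are not compared with $\mu_r(\eta)$.

\subsection{One operator with closed range}
\begin{theorem}\label{thm:tol}
Let $B$ have closed range, let $\eta_*<\eta<\hs M$, and write $S_\lambda=(CC^*+\lambda I)^{1/2}$. There are $\lambda>0$ and a truncated SVD such that
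\[
\widehat X=B^\dagger\,(AC^*S_\lambda^{-1})_r\,S_\lambda^{-1}\in\Br
\]
satisfies $\hs{M-B\widehat XC}=\eta$ and $\hs{\widehat X}\le\kappa(B)\,\mu_r(\eta)$.
\end{theorem}

If $C$ has closed range, the theorem applied to $(M^*,C^*,B^*)$ gives the factor $\kappa(C)$.

\begin{proof}
Let $\cZ$ be the set of bounded operators $\cH_2\to\ran B$ of rank at most $r$. For $Z\in\cZ$, completing the square gives
\[
\varphi_\lambda(Z):=\hs{M-ZC}^2+\lambda\hs Z^2=\hs M^2-\hs{AC^*S_\lambda^{-1}}^2+\hs{AC^*S_\lambda^{-1}-ZS_\lambda}^2.
\]
So the set $\cZ_\lambda$ of minimisers consists of the operators $(AC^*S_\lambda^{-1})_rS_\lambda^{-1}$. By the first part of Lemma \ref{lem:solutions}, applied to $AC^*S_\lambda^{-1}$, it is a point or a continuous image of a Grassmannian. In particular it is connected.

Let $I_-$ be the set of $\lambda>0$ for which some $Z\in\cZ_\lambda$ has $\hs{M-ZC}\le\eta$. Define $I_+$ with the reverse inequality. These two sets cover $(0,\infty)$. Small $\lambda$ lie in $I_-$, by comparison with a fixed $Z$ whose error is below $\eta$. Large $\lambda$ lie in $I_+$, because $\lambda\hs Z^2\le\hs M^2$ on $\cZ_\lambda$.

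Both sets are closed in $(0,\infty)$. Indeed, let $\lambda_i\to\lambda>0$ and $Z_i\in\cZ_{\lambda_i}$. Along a subsequence, $Z_i$ converges weakly to some $Z\in\cZ$, and
\[
\hs{M-Z_iC}\to\alpha\ge\hs{M-ZC},\qquad\hs{Z_i}\to\beta\ge\hs Z.
\]
Also $\alpha^2+\lambda\beta^2\le\varphi_\lambda(Z')$ for all $Z'\in\cZ$. Hence $Z\in\cZ_\lambda$, and the choice $Z'=Z$ shows that $\alpha=\hs{M-ZC}$.

So there is a $\lambda\in I_-\cap I_+$. By connectedness, some $Z\in\cZ_\lambda$ has $\hs{M-ZC}=\eta$. Put $\widehat X=B^\dagger Z$, so that $B\widehat X=Z$. If $X\in\Br$ has error at most $\eta$, then $\varphi_\lambda(Z)\le\varphi_\lambda(BX)$ gives $\hs Z\le\hs{BX}$. Therefore $\hs{\widehat X}\le\kappa(B)\hs X$.
\end{proof}

\subsection{Arbitrary bounded operators}
If neither range is closed, Theorem \ref{thm:tol} does not apply. A larger rank removes the condition number altogether. For $\lambda>0$ put
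\[
f_\lambda(X)=\hs{A-BXC}^2+\lambda\hs X^2.
\]
Fix $p\in\N$, let $m=(p^2+1)r$, and let $\cV$ be the range of the adjoint of $(A)_m$. Given thresholds $0<t_1<\dots<t_N<t_{N+1}=\infty$, let $Q_i$ be the spectral projector of $|C|=(C^*C)^{1/2}$ for $[t_i,t_{i+1})$. Put $\cV_i=(C^*)^\dagger Q_i\cV$. In each $\cV_i$ choose an orthonormal basis whose images under $C^*$ are orthogonal. With $v$ running through the union of these bases, define
\begin{equation}\label{eq:Xt}
X_t=\sum_v\Big(\big(\norm{C^*v}^2B^*B+\lambda I\big)^{-1}B^*AC^*v\Big)\otimes v.
\end{equation}

\begin{theorem}\label{thm:free}
There is a choice of $N\le pr$ thresholds for which
\[
\rank X_t\le p(p^2+1)r^2,\qquad f_\lambda(X_t)\le\Big(1+\frac{28}{p^2}\Big)\min_{X\in\Br}f_\lambda(X).
\]
For all thresholds, $f_\lambda(X_t)=\hs A^2-\sum_{i\le N}g(t_i,t_{i+1})$, where each term depends on its own interval only.
\end{theorem}

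For matrices the thresholds can be taken among the singular values of $C$. By the additive formula, the best ones are then found by dynamic programming in polynomially many steps. If some $X\in\Br$ has $\hs{A-BXC}\le\delta$ and $\hs X\le\rho$, with $\delta,\rho>0$, then $\lambda=\delta^2/\rho^2$ and $p=6$ give $\hs{A-BX_tC}\le2\delta$ and $\hs{X_t}\le2\rho$.

\begin{proof}
By the polar decomposition of $C$, the spaces $\cV_i$ are mutually orthogonal. So are the spaces $C^*\cV_i=Q_i\cV$. Hence
\[
f_\lambda\Big(\sum_vx_v\otimes v\Big)=\hs A^2+\sum_v\Big(\norm{C^*v}^2\norm{Bx_v}^2+\lambda\norm{x_v}^2-2\operatorname{Re}\langle B^*AC^*v,x_v\rangle\Big).
\]
Minimising term by term proves the additive formula. It also shows that $X_t$ minimises $f_\lambda$ among all $X'$ with $\ran X'^*\subset\bigoplus_i\cV_i$. Clearly $\rank X_t\le Nm$. It remains to find thresholds that admit a good $X'$.

The minimum of $f_\lambda$ over $\Br$ is attained at some $X$, by weak compactness as above. We may assume that $\ran X\perp\ker B$. Choose an orthonormal basis $(u_\ell)$ of $\ran X$ such that $Bu_\ell=b_\ell w_\ell$, with $b_\ell>0$ and $(w_\ell)$ orthonormal. Put $a_\ell=A^*w_\ell\in\ker C^\perp$. For any vectors $h_\ell$,
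\[
f_\lambda\Big(\sum_\ell u_\ell\otimes h_\ell\Big)=c+\sum_\ell\big(\norm{a_\ell-b_\ell C^*h_\ell}^2+\lambda\norm{h_\ell}^2\big),\qquad c=\hs A^2-\sum_\ell\norm{a_\ell}^2\ge0.
\]
Let $\psi_\ell(\xi)=b_\ell^2\xi^2/(b_\ell^2\xi^2+\lambda)$. We let functions of $\xi$ act on $\ker C^\perp$ through the functional calculus of $|C|$. For $h_\ell\in\overline{\ran C}$ and $z_\ell=b_\ell C^*h_\ell$, the $\ell$-th summand equals
\[
\norm{(1-\psi_\ell)^{1/2}a_\ell}^2+e_\ell^2,\qquad e_\ell=\norm{\psi_\ell^{-1/2}(z_\ell-\psi_\ell a_\ell)}.
\]
A component of $h_\ell$ orthogonal to $\ran C$ only increases the summand. Thus
\[
f_\lambda(X)\ge c+\sum_\ell\norm{(1-\psi_\ell)^{1/2}a_\ell}^2.
\]

Write $\psi_\ell=\sin^2\phi$ with $\phi\in[0,\pi/2)$. Round $\phi$ to the nearest multiple $\tilde\phi$ of $\pi/(2p)$, upwards in case of a tie, and put $\tilde\psi_\ell=\sin^2\tilde\phi$. This is a right-continuous step function with $p$ jumps which vanishes near $0$. As $0$ and $\pi/2$ are grid points, $\sin\tilde\phi\le2\sin\phi$ and $\cos\tilde\phi\le2\cos\phi$. Therefore
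\[
\psi_\ell^{-1/2}\tilde\psi_\ell\le2,\qquad|\tilde\psi_\ell-\psi_\ell|=|\sin(\tilde\phi-\phi)|\sin(\tilde\phi+\phi)\le\frac\pi p\sqrt{\psi_\ell(1-\psi_\ell)}.
\]
Take as thresholds the jumps of all the $\tilde\psi_\ell$, and put
\[
z_\ell=\tilde\psi_\ell P_{\cV}a_\ell,\qquad h_\ell=b_\ell^{-1}(C^*)^\dagger z_\ell\in\textstyle\bigoplus_i\cV_i,\qquad X'=\sum_\ell u_\ell\otimes h_\ell.
\]
Since $\norm{a_\ell-P_{\cV}a_\ell}\le\sigma_{m+1}(A)$, we get
\[
e_\ell\le\frac\pi p\norm{(1-\psi_\ell)^{1/2}a_\ell}+2\sigma_{m+1}(A).
\]
Finally, $p^2r\,\sigma_{m+1}(A)^2\le\sum_{i>r}\sigma_i(A)^2\le f_\lambda(X)$. Hence
\[
f_\lambda(X')\le f_\lambda(X)+\sum_\ell e_\ell^2\le\Big(1+\frac{2\pi^2+8}{p^2}\Big)f_\lambda(X),
\]
and $2\pi^2+8<28$.
\end{proof}

\section{Computational lower bounds}\label{sec:hard}
Our constructions need only SVDs, eigenvalue problems and a search over scalar parameters. We now show that at rank $r$ no efficient method avoids a power of the condition number, even for matrices.

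\begin{theorem}\label{thm:hard}
Fix $\varepsilon\in(0,1/2)$. Consider inputs consisting of rational matrices $M,B,C$, a rank $r$ and a rational $\rho>0$, and put $\bar\kappa=\max\{\kappa(B),\kappa(C)\}$.
\begin{enumerate}[label=(\alph*)]
\item Given also a rational $\eta\in(\eta_*,\hs M)$, it is NP-hard to distinguish $\mu_r(\eta)\le\rho$ from $\mu_r(\eta)>\bar\kappa^{1-\varepsilon}\rho$.
\item It is NP-hard to distinguish $\mu_r(\eta_*)\le\rho$ from $\mu_r(\eta_*)>\bar\kappa^{1/2-\varepsilon}\rho$.
\end{enumerate}
Both statements hold whether $X$ ranges over real or complex matrices, and also with any Schatten norm of $X$ in place of $\hs X$.
\end{theorem}

By (a), the exponent in Theorem \ref{thm:tol} is optimal for polynomial-time methods unless $\mathrm P=\mathrm{NP}$. By (b), under the same proviso, no efficient rule for choosing the truncated SVD makes the claim of \cite{FT} true.

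We reduce from the NP-complete problems \textsc{Max Cut} and \textsc{Partition} \cite{GJ}. In this section the constants in $O(\cdot)$ depend only on the instance of that problem. Each is at most $2^{\mathrm{poly}(\text{input length})}$ for a fixed polynomial. A parameter that must be small or large relative to these constants can therefore be chosen with polynomially many bits. Changing the Schatten norm affects only these constants.

\subsection{Prescribed error}
Let $G$ be the adjacency matrix of a graph on $n$ vertices. Let $u$ be the least number of edges left uncut by a bipartition of the vertices. Put $\Gamma=\diag(1,\dots,n)$. For orthogonal projectors $P,P'$ and small $t>0$ define
\[
\Phi(P,P')=\hs{P\Gamma-\Gamma P'-tG}^2.
\]

\begin{lemma}\label{lem:cut}
All $P,P'$ satisfy $\Phi(P,P')\ge2ut^2-O(t^3)$. Some real $P,P'$ of equal rank satisfy $\Phi(P,P')\le2ut^2+O(t^3)$.
\end{lemma}

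\begin{proof}
For the lower bound we may assume that $\Phi(P,P')\le t^2\hs G^2$, so that $R=P\Gamma-\Gamma P'=O(t)$. We have
\[
R_{ij}=jP_{ij}-iP'_{ij},\qquad\overline{R_{ji}}=iP_{ij}-jP'_{ij}.
\]
Hence $P_{ij},P'_{ij}=O(t)$ for $i\ne j$, and $P_{ii}-P'_{ii}=O(t)$. Also $P_{ii}-P_{ii}^2=\sum_{j\ne i}|P_{ij}|^2=O(t^2)$. So $P$ and $P'$ lie within $O(t)$ of the same diagonal projector $D$.

For $\Delta=P-D$, the identity $P^2=P$ reads $\Delta-D\Delta-\Delta D=\Delta^2$. Thus $\Delta_{ij}=O(t^2)$ whenever $D_{ii}=D_{jj}$, and the same holds for $P'-D$. Each edge left uncut by $D$ therefore contributes at least $2t^2-O(t^3)$ to $\Phi$.

For the upper bound let $D$ describe an optimal cut. Put $\Theta_{ij}=G_{ij}/(i+j)$ if $D_{ii}\ne D_{jj}$, and $\Theta_{ij}=0$ otherwise. The matrix $\Omega=\Theta D-D\Theta$ is skew-symmetric, and $\Omega D-D\Omega=\Theta$. For $P=e^{t\Omega}De^{-t\Omega}$ and $P'=e^{-t\Omega}De^{t\Omega}$ we obtain
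\[
P\Gamma-\Gamma P'=t(\Theta\Gamma+\Gamma\Theta)+O(t^2).
\]
The matrix $\Theta\Gamma+\Gamma\Theta$ is the adjacency matrix of the cut edges, and the bound follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}(a)]
It is NP-hard to decide whether $u\le q$ for a given integer $q\le n^2$. Let $r=n$ and
\[
N=(n^2+1)I-\Gamma^2+t(\Gamma G+G\Gamma),\qquad
M=\begin{pmatrix}N^{1/2}&\sqrt2\,\Gamma\\0&N^{1/2}\end{pmatrix}.
\]
For small $t$ we have $N\ge I/2$. Put $c_0=\tr N-t^2\hs G^2$ and $\eta^2=c_0+(2q+1)t^2$. Expanding the squares gives
\begin{align*}
\Psi(P,P')&:=\hs{(I-P)N^{1/2}}^2+2\hs{(I-P)\Gamma P'}^2+\hs{N^{1/2}P'}^2\\
&=\tr N+\tr((P'-P)N)+2\tr(P'\Gamma^2)-2\tr(P\Gamma P'\Gamma)\\
&=c_0+(n^2+1)(\rank P'-\rank P)+\Phi(P,P').
\end{align*}

\emph{Case $u\le q$.} Take $P,P'$ of equal rank from Lemma \ref{lem:cut} and put
\[
Y=\begin{pmatrix}P\\0\end{pmatrix}\begin{pmatrix}N^{1/2}&\sqrt2\,\Gamma\end{pmatrix}
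+\begin{pmatrix}\sqrt2\,(I-P)\Gamma\\N^{1/2}\end{pmatrix}\begin{pmatrix}0&I-P'\end{pmatrix}.
\]
Then $\rank Y\le n$, the block $Y_{21}$ vanishes, and $\hs{M-Y}^2=\Psi(P,P')\le\eta^2-t^2/2$.

\emph{Case $u>q$.} Now $\Psi(P,P')\ge\eta^2+t^2/2$ whenever $\rank P\le\rank P'$. Let $\rank Y\le n$, $\hs{M-Y}^2\le\eta^2+t^2/4$ and $\norm{Y_{21}}\le\delta$, where $0<\delta\le1$. Write $Y=UV^*$, where $U$ has $n$ orthonormal columns, so that $Y_{ij}=U_iV_j^*$ and $V=O(1)$. Let $\Pi$ be the spectral projector of $U_2^*U_2$ for $[0,\delta]$. Since $\norm{U_2V_1^*}\le\delta$, we have
\[
\norm{U_2\Pi}\le\sqrt\delta,\qquad\norm{(I-\Pi)V_1^*}\le\sqrt\delta.
\]
Let $P$ project onto $\ran(U_1\Pi)$, and let $I-P'$ project onto $\ran(V_2(I-\Pi))$. Then $\rank P\le\rank\Pi\le\rank P'$, and
\[
(I-P)Y_{11}=O(\sqrt\delta),\qquad(I-P)Y_{12}P'=0,\qquad Y_{22}P'=O(\sqrt\delta).
\]
Hence $\Psi(P,P')\le\hs{M-Y}^2+O(\sqrt\delta)$, which forces $t^2=O(\sqrt\delta)$. So every $Y$ of rank at most $n$ with $\hs{M-Y}^2\le\eta^2+t^2/4$ satisfies $\norm{Y_{21}}\ge t^4/O(1)$.

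\emph{The instance.} At $t=0$ the matrix $M$ is a direct sum of $2\times2$ blocks. The smaller squared singular value of the $i$-th block is at most $N_{ii}^2/(N_{ii}+2)\le N_{ii}-2/3$. Thus $\eta_*<\eta<\hs M$ for small $t$ and any invertible $B,C$. Round $M$ and $\eta$ to rationals within $t^3$. This preserves these inequalities, and the margins in the two cases absorb the error.

Let $B=\diag(I,\tau^{-1}I)$ and $C=\diag(I,\tau I)$ for an integer $\tau\ge1$. Then $\bar\kappa=\tau$, and $BXC=Y$ means
\[
X=\begin{pmatrix}Y_{11}&\tau^{-1}Y_{12}\\\tau Y_{21}&Y_{22}\end{pmatrix}.
\]
If $u\le q$, then $\mu_r(\eta)\le\rho$ for a computable $\rho=O(1)$. If $u>q$, then $\mu_r(\eta)\ge\tau t^4/O(1)$, which exceeds $\tau^{1-\varepsilon}\rho$ for large $\tau$.
\end{proof}

\subsection{Exact solutions}
\begin{proof}[Proof of Theorem \ref{thm:hard}(b)]
Given $a_1,\dots,a_n\in\N$, it is NP-hard to decide whether $\sum_ia_ix_i=0$ for some $x\in\{\pm1\}^n$. We encode the signs in the choice of a matrix square root. Let $\alpha,\beta$ be the diagonal matrices with entries
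\[
\alpha_i=\frac{2i}{i^2+1},\qquad\beta_i=\frac{i^2-1}{i^2+1}.
\]
Then $\alpha^2+\beta^2=I$, and the $\alpha_i$ are distinct and positive. Let $b$ be the vector with entries $a_i/\alpha_i$, and let $\mathbf 1$ be the all-ones vector.

Take $M=\diag(2I_n,I_{2n})$ and $r=2n$. By Lemma \ref{lem:solutions}, the best rank-$r$ approximations of $M$ are the matrices $Y=\diag(2I_n,(I+J)/2)$ with $J=J^*$, $J^2=I$ and $\tr J=0$. Divide $J$ into $n\times n$ blocks and put
\[
R_1=\begin{pmatrix}-\beta/2&2I&0\end{pmatrix},\quad
R_2=b^\top\begin{pmatrix}-I/2&0&2I\end{pmatrix},\quad
S=\begin{pmatrix}I&0&I\end{pmatrix}^\top.
\]
Then $R_1YS=J_{12}-\beta$ and $R_2YS=b^\top J_{22}$. For an integer $\tau\ge1$ define the rational matrices $B$ and $C$ through
\[
B^\dagger=\begin{pmatrix}I_{3n}\\\tau R_2\\\tau^2R_1\end{pmatrix},\qquad
C^\dagger=\begin{pmatrix}\tau^{-2}I_{3n}&\tau^{-1}S&S\mathbf 1\end{pmatrix}.
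\]
Here $B$ is surjective and $C$ is injective, so $A=M$. Moreover $\bar\kappa=O(\tau^2)$. By Theorem \ref{thm:main}(ii), $\mu_r(\eta_*)$ is the least norm of $B^\dagger YC^\dagger$ over all $J$ as above. Six of the nine blocks of this matrix are $O(1)$. The other three are
\begin{equation}\label{eq:blocks}
\tau(J_{12}-\beta),\qquad\tau^2(J_{12}-\beta)\mathbf 1,\qquad\tau\,b^\top J_{22}\mathbf 1.
\end{equation}

If $\sum_ia_ix_i=0$, take $J_{12}=\beta$ and $J_{22}=-J_{11}=\diag(x_i\alpha_i)$. This $J$ is admissible and the blocks \eqref{eq:blocks} vanish. So $\mu_r(\eta_*)\le\rho$ for a computable $\rho=O(1)$.

Suppose instead that no such signs exist, and that $\norm{B^\dagger YC^\dagger}\le\delta\tau$ with $\delta\le1$. Then $\norm{J_{12}-\beta}\le\delta$, and so
\[
J_{22}^2=I-J_{12}^*J_{12}=\alpha^2+O(\delta).
\]
As $J_{22}$ commutes with its square, $(\alpha_i^2-\alpha_j^2)(J_{22})_{ij}=O(\delta)$. The off-diagonal entries of $J_{22}$ are therefore $O(\delta)$, and its diagonal entries are $x_i\alpha_i+O(\delta)$ for some signs $x_i$. The last block in \eqref{eq:blocks} now gives
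\[
1\le\Big|\sum_ia_ix_i\Big|=O(\delta).
\]
Hence $\mu_r(\eta_*)\ge\tau/O(1)$, which exceeds $\bar\kappa^{1/2-\varepsilon}\rho$ for large $\tau$.
\end{proof}

\section{Application to reduced rank regression and operator learning}\label{sec:appl}
Let $x,y$ be square-integrable random variables in real Hilbert spaces, with uncentred covariance operators $C_y$ and $C_{yx}$. It is shown in \cite[Section 6]{CL} that $M=((C_y^{1/2})^\dagger C_{yx})^*$ is Hilbert--Schmidt and that
\[
\mathbb E\norm{x-Xy}^2=\mathbb E\norm x^2-\hs M^2+\hs{M-XC_y^{1/2}}^2,\qquad X\in\Br.
\]
Here $B=I$ and $C=C_y^{1/2}$, so $\kappa=\kappa(B)=1$ however fast the spectrum of $C_y$ decays.

If a bounded rank-$r$ risk minimiser exists, then $X_{W_1}$ is one of least Hilbert--Schmidt norm. Since $\ran X_0\perp\cT_2$, formula \eqref{eq:Lambda} reduces to $\Lambda=F^*F$. Whether or not a minimiser exists, consider any risk level strictly between the infimum and $\mathbb E\norm x^2$. Theorem \ref{thm:tol} gives an operator of least Hilbert--Schmidt norm among those of rank at most $r$ that meet this level.

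\section{Conclusion}
The minimal norm property need not be given up in favour of \eqref{eq:minimality}. For a suitable truncated SVD it holds exactly when $B$ or $C$ is a multiple of a partial isometry, and up to the finite factor $\kappa$ in general. The part in which solutions differ can be minimised up to $14\sqrt\kappa$ in all unitarily invariant norms at once. For a prescribed error, a factor linear in the condition number is attained, and its exponent cannot be lowered in polynomial time unless $\mathrm P=\mathrm{NP}$.

Two questions remain. The instances in Theorem \ref{thm:hard}(b) rely on cancellation against $X_0$, so they do not show that Theorem \ref{thm:main}(iv) is sharp, and the best exponent for the norm of exact solutions is only known to lie in $[1/2,1]$. We also do not know whether rank $O(r)$ suffices in Theorem \ref{thm:free}.

\end{document}
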